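# Linear Symmetric Disjunctive List-Decoding Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary code is a *symmetric disjunctive list-decoding* (SLD) code of strength $s$ with list size $L$ if the smallest subcube containing any $s$ codewords contains at most $L-1$ other codewords. This property is invariant under translations, which suggests asking for the rate of *linear* SLD codes. We prove that, for every $s\ge2$, this rate tends to $1/(2^s-1)$ as $L\to\infty$. This is exactly twice the corresponding limit for ordinary disjunctive list-decoding codes that are cosets of linear codes. Explicit codes approach the limit, while uniformly random linear codes miss it by a factor of order at least $s$. We also consider the net rate, in which lists of any size are allowed and the code size is divided by the list size. For $s=2$, its maximum is $1/3$ over linear codes and $5/14$ over $\mathbb Z_4$-linear codes in which every quaternary coordinate takes all four values.

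## 1. Statement of Problem and Results

### 1.1. Notations and Definitions

Throughout, $s\ge2$ and $L\ge1$ are integers, $[N]\triangleq\{1,\dots,N\}$, and $\log$ is the binary logarithm. A *code* of length $N$ and size $t$ is a set $X\subseteq\{0,1\}^N$ with $|X|=t$. In group testing, its codewords represent units and its positions represent tests.

The *disjunctive sum* of binary words $x(1),\dots,x(s)$ *covers* a word $z$ if $z$ is zero wherever all the $x(j)$ are zero. The *symmetric disjunctive sum* (SDS) of these words shows their common symbol in each position where they all agree, and $*$ elsewhere. It *symmetrically covers* $z$ if $z$ agrees with it in all positions not marked by $*$. The summands of either sum may repeat.

Denote by $\Lambda_s(X)$ the largest number of codewords of $X$, summands included, that are symmetrically covered by an SDS of $s$ codewords.

**Definition 1** [1, 2, 3]. A code $X$ is an *SLD $s_L$-code* if $\Lambda_s(X)\le s+L-1$. It is an *LD $s_L$-code* if every disjunctive sum of $s$ codewords covers at most $s+L-1$ codewords.

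The *rate* of a class of codes is $\limsup_{N\to\infty}N^{-1}\log t(N)$, where $t(N)$ is the largest size of a code of length $N$ in the class. As in [1], the rates of SLD and LD $s_L$-codes are denoted by $R^*_L(s)$ and $R_L(s)$. The subscript $\infty$ stands for the limit as $L\to\infty$.

### 1.2. Linear and Affine SLD $s_L$-Codes

Adding a fixed word to all codewords preserves the SLD property, although it can destroy the LD property. So the symmetric sum is compatible with the linear structure of $\mathbb F_2^N$, and we ask how large a linear SLD code can be. In a linear code, the units carry binary labels and every test is a parity check on the label.

**Definition 2.** An *affine code* is a coset of a binary linear code. The rates of affine SLD $s_L$-codes and affine LD $s_L$-codes are denoted by $A^*_L(s)$ and $A_L(s)$.

By translation invariance, $A^*_L(s)$ is also the rate of linear SLD $s_L$-codes.

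Let $C\subseteq\mathbb F_q^N$ be a linear code of dimension $k$. For $Z\subseteq[N]$, write $\operatorname{rk}Z$ for the dimension of the restriction $C|_Z$. For a subspace $V\subseteq C$, let $Z(V)$ be the set of positions where all words of $V$ vanish, and put
$$
\overline V\triangleq\{z\in C:\ z|_{Z(V)}=0\},\qquad\text{so that}\qquad \dim\overline V=k-\operatorname{rk}Z(V).
\tag{1}
$$
Call $C$ an *$(s,\ell)$-code* if $\dim\overline V\le\ell$ whenever $\dim V\le s-1$.

**Proposition 1.** *A binary linear code is an SLD $s_L$-code if and only if it is an $(s,\ell)$-code, where*
$$
\ell=\lfloor\log(s+L-1)\rfloor.
\tag{2}
$$

**Proof of Proposition 1.** Given codewords $x(1),\dots,x(s)$, let $V$ be the span of the differences $x(j)-x(1)$. The codewords all agree exactly on $Z(V)$. Hence the codewords symmetrically covered by their SDS form the coset $x(1)+\overline V$. Every $V$ of dimension at most $s-1$ arises in this way. $\square$

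**Remark 1.** The list $x(1)+\overline V$ can be computed from the SDS by Gaussian elimination. Adding one word of $\overline V$ to all the summands leaves the SDS unchanged. So every word in the list is a possible summand, and no other decoder can shorten the list.

### 1.3. Relations to Known Bounds and to Blocking Sets

D'yachkov, Vorobyev, Polyanskii and Shchukin [1] obtained a random coding lower bound on $R^*_L(s)$ from the ensemble of constant-weight codes. Its limit as $L\to\infty$ is
$$
\underline R^*_\infty(s)=\log\left(1+\frac{(s-1)^{s-1}}{s^s}\right).
\tag{3}
$$
They observed that their bound for LD codes has the same limit, although the general relation [1, 3]
$$
R_L(s)\le R_L^*(s)\le2R_L(s)
\tag{4}
$$
leaves room for a factor of two. Extensions to larger alphabets and to fingerprinting appear in [4, 5]. To our knowledge, none of the rates $R_L(s)$, $R^*_L(s)$ with $s\ge2$ and $L\le\infty$ is known exactly.

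Linear codes have been studied, under other names, in the case $\ell=s-1$, where $\overline V=V$. Binary $(2,1)$-codes are the intersecting codes [6]. In general, $(s,s-1)$-codes are the $(s-1)$-minimal codes, which correspond to strong $(s-1)$-blocking sets in projective space [9]. For $k\ge s$ their length satisfies
$$
N\ge\frac{q^s-1}{q-1}\,(k-s+1).
\tag{5}
$$
See [7] for $s=2$, and [8, 9] for general $s$. These proofs use the polynomial method. Random constructions [8, 10] exceed (5) by a factor of order $s$. For $s=2$ and fixed $q$, the bound (5) is known not to be asymptotically tight [8, Theorem 1.4].

We show that (5) persists for every $\ell$, with $k-\ell$ in place of $k-s+1$, and that it becomes tight as $\ell$ grows.

### 1.4. Bounds on the Rate of Linear SLD $s_L$-Codes

**Theorem 1.** (Rates of affine codes.) *Let $s\ge2$ and $L\ge1$, and define $\ell$ by (2).*

**1.** *An affine code of length $N$ and size $2^k$ satisfies*
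$$
N\ge(2^s-1)(k-\ell)\quad\text{if it is an SLD $s_L$-code},
$$
$$
N\ge2(2^s-1)(k-\ell)\quad\text{if it is an LD $s_L$-code}.
$$

**2.** *If $L\le2^{s-1}-s$, then $A^*_L(s)=A_L(s)=0$. Otherwise*
$$
\frac1{2^s-1}\left(1-\frac{s-1}{\ell+1}\right)\le A_L^*(s)\le2A_L(s)\le\frac1{2^s-1}.
\tag{6}
$$

**3.** *The limits as $L\to\infty$ are*
$$
A^*_\infty(s)=\frac1{2^s-1},\qquad A_\infty(s)=\frac1{2(2^s-1)}.
$$

Thus, within the class of affine codes and in the limit $L\to\infty$, the symmetric sum gains the whole factor of two allowed by (4).

For $s=2$, the limit $1/3$ exceeds the random coding value $\log(5/4)=0.3219\ldots$ from (3). The lower bound in (6) passes this value when $L\ge2^{29}$. For large $s$, linearity is expensive, since (3) has order $1/s$.

The two lemmas behind Theorem 1 hold over every finite field, and this gives a geometric statement. Let $b_q(k,r,\delta)$ be the least size of a point set $P\subseteq\mathrm{PG}(k-1,q)$ such that, for every subspace $H$ of codimension $r$, the span of $P\cap H$ has codimension at most $\delta$ in $H$. Strong $r$-blocking sets are the case $\delta=0$.

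**Corollary 1.** *Let $r\ge1$, $\delta\ge0$, $k>r+\delta$ and $\theta=(q^{r+1}-1)/(q-1)$. Then*
$$
\theta\,(k-r-\delta)\le b_q(k,r,\delta)\le\theta\left\lceil\left(1+\frac r{\delta+1}\right)k\right\rceil+r+\delta .
$$
*In particular, if $q$ and $r$ are fixed, $\delta\to\infty$ and $\delta=o(k)$, then $b_q(k,r,\delta)=\theta k(1+o(1))$.*

The next theorem compares explicit and random linear codes. Put
$$
D(x\|p)\triangleq x\log\frac xp+(1-x)\log\frac{1-x}{1-p},
$$
and let $R_0(s)$ be the root of the equation
$$
(s-1)R=D(R\,\|\,2^{1-s}),\qquad0<R<2^{1-s}.
\tag{7}
$$
There is exactly one root, because the left side increases from zero and the right side decreases to zero.

**Theorem 2.** (Explicit and random linear codes.) *Fix $s\ge2$.*

**1.** *For each $\varepsilon\in(0,1)$ there are $L=2^{O(s^2/\varepsilon^3)}$ and linear SLD $s_L$-codes of arbitrarily large length $N$ with dimension at least $(1-\varepsilon)N/(2^s-1)$. Their generator matrices can be computed deterministically in time polynomial in $N$, with degree depending on $s$ and $\varepsilon$.*

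**2.** *Fix $L$ and $R$ with $R_0(s)<R<1$. The probability that $\lfloor RN\rfloor$ independent uniform words of length $N$ span an SLD $s_L$-code tends to zero as $N\to\infty$.*

**3.** *We have $R_0(s)<1/(2^s-1)$. Moreover, $R_0(s)=O(2^{-s}/s)$ as $s\to\infty$.*

**Table 1.** Numerical values of the limits and of $R_0(s)$

| $s$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $A^*_\infty(s)$ | 0.333 | 0.143 | 0.067 | 0.032 |
| $A_\infty(s)$ | 0.167 | 0.071 | 0.033 | 0.016 |
| $R_0(s)$ | 0.227 | 0.075 | 0.029 | 0.012 |
| $\underline R^*_\infty(s)$ from [1] | 0.322 | 0.199 | 0.145 | 0.114 |

### 1.5. Bounds on the Net Rate of $\mathbb Z_4$-Linear Codes

Any code $X$ reduces a pool of $t$ units to at most $\Lambda_s(X)$ candidates. The following normalization, customary in list decoding, measures this reduction.

**Definition 3.** The *net rate* of a code $X$ of length $N$ and size $t$ is
$$
E_s(X)\triangleq\frac1N\log\frac t{\Lambda_s(X)}.
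$$

The net rate is relevant to bounded lists through a standard expurgation argument; compare [17].

**Proposition 2.** *For every code $X$ we have $R^*_L(s)\ge\frac L{s+L-1}E_s(X)$. Moreover, $R^*_\infty(s)=\sup_XE_s(X)$.*

**Proof of Proposition 2.** Put $E=E_s(X)$, which we may assume positive. Draw
$$
T=\left\lfloor\tfrac12\,2^{mNEL/(s+L-1)}\right\rfloor
$$
words independently and uniformly from the Cartesian power $X^m$. For disjoint index sets of sizes $s$ and $L$, the SDS of the first set symmetrically covers all words of the second with probability at most $2^{-mNEL}$. The expected number of such pairs of sets is at most $T^{s+L}2^{-mNEL}\le T/2$.

Take an outcome with at most $T/2$ such pairs and delete one index from each pair. Every word now occurs at most $s+L-1$ times. Removing repetitions gives an SLD $s_L$-code of size at least $T/(2(s+L-1))$. Letting $m\to\infty$ proves the inequality.

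Conversely, an SLD $s_L$-code has net rate at least $N^{-1}\log\bigl(t/(s+L-1)\bigr)$. Hence $R^*_L(s)\le\sup_XE_s(X)$ for every $L$. $\square$

A *$\mathbb Z_4$-linear code* of length $N=2n$ is the image of a subgroup $G\subseteq\mathbb Z_4^n$ under the Gray map $0\mapsto00$, $1\mapsto01$, $2\mapsto11$, $3\mapsto10$ [18]. It is *proper* if every coordinate of $G$ takes all four values. A code in which no test is repeated is proper, since a coordinate with values in $\{0,2\}$ produces two identical tests.

**Theorem 3.** (Linear and $\mathbb Z_4$-linear codes.) *Let $s\ge2$.*

**1.** *The maximum of $E_s(X)$ over linear codes is $1/(2^s-1)$.*

**2.** *Every proper $\mathbb Z_4$-linear code satisfies $E_s(X)\le5/(2^{s+2}-2)$. For $s=2$ the shortened octacode attains this bound, so the maximum of $E_2(X)$ over proper $\mathbb Z_4$-linear codes is $5/14$.*

**3.** *Every $\mathbb Z_4$-linear code, proper or not, satisfies $E_2(X)\le3/8$.*

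**4.** *For every fixed $L$, the rate of $\mathbb Z_4$-linear SLD $s_L$-codes is at most $1/(2^s-1)$.*

By Statement 4, the advantage in Statement 2 disappears if the code itself must have bounded lists. Proposition 2 recovers it by passing to unstructured subcodes of $X^m$.

**Remark 2.** The shortened Nordstrom–Robinson code has length 15 and size 128, and it is known to be $(2,1)$-separating [19]. This means that $\Lambda_2=2$, so its net rate is $2/5$. Theorem 3 therefore separates three classes at $s=2$. The supremum of the net rate is $1/3$ for linear codes, lies in $[5/14,\,3/8]$ for $\mathbb Z_4$-linear codes, and is at least $2/5$ for arbitrary codes.

**Remark 3.** We do not determine $A^*_L(s)$ for finite $L>2^{s-1}-s$. We also do not know whether Statement 2 of Theorem 3 holds without properness, or whether its bound is tight for $s\ge3$.

## 2. Proofs of Theorems 1–3

The arguments use five lemmas, whose proofs are deferred to the Appendix.

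### 2.1. Proof of Theorem 1

Let $C\subseteq\mathbb F_q^N$ be a linear code, and put $Z_0=[N]$. For $j=1,2,\dots$, choose $c_j\in C$ with the largest number of nonzero symbols in $Z_{j-1}$. Denote this number by $w_j$, and let $Z_j$ be the set of zeros of $c_j$ in $Z_{j-1}$.

**Lemma 1.** *For all $j\ge1$ we have $w_{j+1}\le w_j/q$ and $\operatorname{rk}Z_{j-1}\le w_j$. Consequently,*
$$
N\ge\frac{q^s-1}{q-1}\operatorname{rk}Z_{s-1}.
\tag{8}
$$

The inequality $w_{j+1}\le w_j/q$ is the known induction step of the antiGriesmer bound; see [11, 12] and [13, Lemma 4.5]. There it bounds the length from above in terms of $w_1$. Here it bounds the length from below in terms of $w_s$.

**Lemma 2.** *If $k>\ell\ge s-1$, then there is an $(s,\ell)$-code over $\mathbb F_q$ of dimension $k$ and length at most*
$$
\frac{q^s-1}{q-1}\left\lceil\frac{(\ell+1)k}{\ell+2-s}\right\rceil+\ell .
$$
*For fixed $q,s,\ell$, it can be found deterministically in time $2^{O(k)}$.*

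This adapts the construction of strong blocking sets from random subspaces in [8, 10].

**Proof of Statement 1.** In the SLD case, translate the code so that it is linear, and let $V$ be the span of $c_1,\dots,c_{s-1}$. Then $Z(V)=Z_{s-1}$. Proposition 1 and (1) give $\operatorname{rk}Z_{s-1}\ge k-\ell$, and (8) gives the first inequality.

Now let $X$ be an affine LD $s_L$-code. Delete the positions in which all codewords agree. This changes neither the size of $X$ nor the covering relation. In each remaining position, half of the codewords have a zero. Hence some $x\in X$ has a zero set $Y$ with $|Y|\le N/2$.

Write $X=x+C$ with $C$ linear, and apply Lemma 1 to $C|_Y$. We obtain $c_1,\dots,c_{s-1}\in C$ whose set $Z$ of common zeros in $Y$ satisfies
$$
\operatorname{rk}Z\le\frac{|Y|}{2^s-1}\le\frac N{2(2^s-1)}.
$$
The common zero set of the codewords $x,\,x+c_1,\dots,\,x+c_{s-1}$ is exactly $Z$. Their disjunctive sum therefore covers the $2^{k-\operatorname{rk}Z}$ codewords $x+z$ with $z\in C$ and $z|_Z=0$. Thus $k-\operatorname{rk}Z\le\ell$, which gives the second inequality. $\square$

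**Proof of Statements 2 and 3.** The condition $L\le2^{s-1}-s$ is equivalent to $\ell<s-1$. Since $\overline V\supseteq V$, an $(s,\ell)$-code then has dimension less than $s-1$, and $A_L^*(s)=0$. Every LD $s_L$-code is an SLD $s_L$-code, so $A_L(s)=0$ as well.

Suppose that $\ell\ge s-1$. The first inequality in (6) follows from Lemma 2 with $q=2$ and $k\to\infty$. The third follows from Statement 1.

For the second, append to each codeword its complement, as in the proof of (4) in [1, 3]. This doubles the length and turns symmetric covering into ordinary covering. The map $x\mapsto(x,x+\mathbf1)$ is affine, so it takes affine codes to affine codes.

Statement 3 follows from (6) as $L\to\infty$. $\square$

**Proof of Corollary 1.** Represent the points of $P$ by linear forms on $\mathbb F_q^k$. Evaluating these forms defines a linear code of length $|P|$. Every subspace $H$ of codimension $r$ is the annihilator of an $r$-dimensional space of messages. If $V$ is the corresponding space of codewords, then the span of $P\cap H$ has vector dimension $\operatorname{rk}Z(V)$.

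The condition on $P$ says that this rank is always at least $k-r-\delta$. Any $r$ codewords lie in such a space $V$, so Lemma 1 with $s=r+1$ gives the lower bound. For the upper bound, take the nonzero coordinate forms of the code in Lemma 2, with $s=r+1$ and $\ell=r+\delta$. $\square$

### 2.2. Proof of Theorem 2

**Proof of Statement 1.** Let $a$ be the least integer greater than $3/\varepsilon$. For a large integer $b$, put
$$
\ell_0=as,\quad d=a\ell_0,\quad u=ad,\quad Q=2^b,\quad n=\left\lfloor\frac{Q-1}u\right\rfloor,\quad K=\left(1-\frac1a\right)^2nu .
$$
The number $K$ is an integer. Let $\gamma$ be a primitive element of $\mathbb F_Q$. To a polynomial $f\in\mathbb F_Q[y]$ of degree less than $K$, assign the blocks
$$
\psi_j(f)=\bigl(f(\gamma^{ju}),f(\gamma^{ju+1}),\dots,f(\gamma^{ju+u-1})\bigr),\qquad0\le j<n .
$$
This is a folded Reed–Solomon code. The blocks determine $f$, because $K\le nu$.

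**Lemma 3.** *Let $W$ be an $\mathbb F_2$-linear space of polynomials over $\mathbb F_Q$ of degree less than $K$. If $\dim_{\mathbb F_2}\psi_j(W)\le\ell_0$ for all $j$, then $\dim_{\mathbb F_2}W<d\ell_0$.*

The proof uses the folded Wronskian argument of Guruswami and Kopparty for subspace designs [14]. For the use of such designs in constructing strong blocking sets, see [15] and the references there.

Identify $\mathbb F_Q^u$ with $\mathbb F_2^{bu}$, and encode each block by the binary $(s,\ell_0)$-code of dimension $bu$ from Lemma 2. That code is found in time $2^{O(bu)}=Q^{O(1)}$, which is polynomial in the total length $N\ge n$. The result is a binary linear code of dimension $bK$. Since $(\ell_0+2-s)/(\ell_0+1)\ge1-1/a$, we have
$$
\frac{bK}N\ge\frac{(1-1/a)^3}{2^s-1}-o(1),\qquad b\to\infty .
$$
This is at least $(1-\varepsilon)/(2^s-1)$ for all large $b$.

Let $V$ be a subcode of dimension at most $s-1$, and let $W$ be the space of polynomials corresponding to $\overline V$. The property of the inner code, applied to the restriction of $V$ to block $j$, gives $\dim_{\mathbb F_2}\psi_j(W)\le\ell_0$. By Lemma 3, $\dim\overline V<d\ell_0=a^3s^2$. So $L=2^{a^3s^2}$ suffices. $\square$

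**Proof of Statement 2.** Put $k=\lfloor RN\rfloor$. The positions of the random code are given by independent uniform linear forms $g_1,\dots,g_N$ on $\mathbb F_2^k$.

**Lemma 4.** *If $R>R_0(s)$, then with probability tending to one there is a subspace of $\mathbb F_2^k$ of dimension $s-1$ on which at most $R_0(s)N$ of the forms $g_i$ vanish identically.*

This is a second moment calculation of the kind used in [16]. The encoding is injective with probability at least $1-2^{k-N}$, which tends to one. When both events occur, (1) gives a subcode $V$ of dimension $s-1$ with $\dim\overline V\ge k-R_0(s)N$. This exceeds $\ell$ for large $N$. $\square$

**Proof of Statement 3.** Put $p=2^{1-s}$ and $x=1/(2^s-1)=p/(2-p)$. The inequality $\ln y\le y-1$ gives
$$
D(x\|p)\le\frac{(p-x)^2}{p(1-p)}\log e=x\,\frac{1-p}{2-p}\log e<x\le(s-1)x .
$$
Hence $R_0(s)<x$. Also $(s-1)R_0(s)\le D(0\|p)=-\log(1-p)=O(2^{-s})$. $\square$

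### 2.3. Proof of Theorem 3

**Proof of Statement 1.** For a linear code, (1) and the proof of Proposition 1 give $\log(t/\Lambda_s)\le\operatorname{rk}Z_{s-1}$. The upper bound now follows from (8).

The simplex code of dimension $s$ has all $2^s-1$ nonzero linear forms as its positions, so $\overline V=V$ for every subcode $V$. Hence $t=2^s$ and $\Lambda_s=2^{s-1}$, and the bound is attained. $\square$

For the remaining statements, let $X$ be the Gray image of $G\subseteq\mathbb Z_4^n$. Introduce the binary linear codes
$$
B_1\triangleq G\bmod2,\qquad B_2\triangleq\{c\in\{0,1\}^n:\ 2c\in G\},
$$
with rank functions $\operatorname{rk}_1$ and $\operatorname{rk}_2$. Then $B_1\subseteq B_2$ and $t=|B_1||B_2|$.

Let $c_1,\dots,c_{s-1}\in B_2$ have common zero set $Z\subseteq[n]$. The SDS of the Gray images of $0,2c_1,\dots,2c_{s-1}$ equals $00$ in the coordinates from $Z$ and $**$ in all others. It symmetrically covers exactly the images of the words of $G$ that vanish on $Z$.

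There are $t/\bigl|G|_Z\bigr|$ such words. Reduction modulo 2 maps $G|_Z$ onto $B_1|_Z$ with a kernel of size at most $2^{|Z|}$. Therefore
$$
\log\frac t{\Lambda_s(X)}\le|Z|+\operatorname{rk}_1Z .
\tag{9}
$$
Counting only the covered words of the form $2c$ gives a second bound,
$$
\log\Lambda_s(X)\ge\dim B_2-\operatorname{rk}_2Z .
\tag{10}
$$

**Lemma 5.** *A binary linear code of length $n$ and dimension $k$ with no identically zero position contains a word of weight at least $\frac25(n+k)$.*

**Proof of Statement 2.** Since $X$ is proper, $B_1$ has no identically zero position. Apply Lemma 1 to $B_1$, and put
$$
Z=Z_{s-1},\qquad w=w_s,\qquad\sigma=|Z|+\operatorname{rk}_1Z .
$$
The number $w$ is the maximum weight in $B_1|_Z$. Lemma 1 gives $\operatorname{rk}_1Z\le w$, and Lemma 5 gives $w\ge\frac25\sigma$. Hence
$$
n=w_1+\dots+w_{s-1}+|Z|\ \ge\ (2^s-2)w+|Z|\ \ge\ (2^s-3)w+\sigma\ \ge\ \frac{2^{s+1}-1}5\,\sigma .
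$$
By (9), $E_s(X)\le\sigma/(2n)\le5/(2^{s+2}-2)$.

For equality at $s=2$ we use the following facts [18]. The octacode is a self-dual subgroup of $\mathbb Z_4^8$ of size 256. Its Gray image is the Nordstrom–Robinson code, in which the distances between distinct words are $6$, $8$, $10$ and $16$.

The octacode projects onto $\mathbb Z_4^2$ in any two coordinates. Otherwise its dual, which is the octacode itself, would contain a nonzero word whose Gray image has weight at most 4. Take the words with last coordinate zero, and delete that coordinate. Their Gray images form a proper $\mathbb Z_4$-linear code $X$ of length 14 and size 64, with distances in $\{6,8,10\}$.

If the SDS of $x$ and $y$ symmetrically covers $z$, then the Hamming distances satisfy $d(x,z)+d(z,y)=d(x,y)$. This is impossible for three distinct words of $X$, because $6+6>10$. Thus $\Lambda_2(X)=2$ and $E_2(X)=5/14$. $\square$

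**Proof of Statement 3.** Apply Lemma 1 to $B_2$ and put $Z=Z_1$. Then
$$
|Z|=n-w_1,\qquad\operatorname{rk}_1Z\le\operatorname{rk}_2Z\le w_1/2,\qquad\dim B_1\le\dim B_2\le w_1 .
$$
Combining (9) and (10) with $\log t=\dim B_1+\dim B_2$, we get
$$
\log\frac t{\Lambda_2(X)}\le\min\left\{n-\frac{w_1}2,\ \frac{3w_1}2\right\}\le\frac{3n}4=\frac{3N}8 .\qquad\square
$$

**Proof of Statement 4.** Apply Lemma 1 to $B_2$ and put $Z=Z_{s-1}$. For an SLD $s_L$-code, (8) and (10) give $\dim B_2\le\ell+n/(2^s-1)$. Hence $\log t\le2\dim B_2\le2\ell+N/(2^s-1)$. $\square$

## A. Proofs of Lemmas 1–5

**Proof of Lemma 1.** Choose $\alpha\in\mathbb F_q$ uniformly and consider $c_{j+1}+\alpha c_j$. This word has $w_{j+1}$ nonzero symbols in $Z_j$. In each of the $w_j$ positions of $Z_{j-1}\setminus Z_j$, it is nonzero with probability $1-1/q$. The maximality of $w_j$ gives
$$
w_{j+1}+(1-1/q)\,w_j\le w_j ,
$$
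that is, $w_{j+1}\le w_j/q$.

The set $Z_{j-1}$ contains $\operatorname{rk}Z_{j-1}$ positions in which the symbols of a codeword can be prescribed freely. Making all of them nonzero shows that $\operatorname{rk}Z_{j-1}\le w_j$. Finally,
$$
N\ge w_1+\dots+w_s\ge(q^{s-1}+\dots+q+1)\,w_s\ge\frac{q^s-1}{q-1}\operatorname{rk}Z_{s-1}.\qquad\square
$$

**Proof of Lemma 2.** Consider the pairs of subspaces $V\subset W\subseteq\mathbb F_q^k$ with $\dim V=s-1$ and $\dim W=\ell+1$. There are fewer than $q^{(\ell+1)k}$ of them. Say that a linear map $\varphi:\mathbb F_q^k\to\mathbb F_q^s$ *separates* the pair if $\varphi(V)\ne\varphi(W)$.

Let $\varphi$ be uniform, and extend a basis of $V$ to a basis of $W$. Given $\varphi|_V$, the images of the $\ell+2-s$ added vectors are independent and uniform. Each lies in $\varphi(V)$ with probability at most $1/q$. So $\varphi$ fails to separate the pair with probability at most $q^{-(\ell+2-s)}$.

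We can therefore choose maps $\varphi_1,\varphi_2,\dots$ in turn so that each leaves unseparated at most this fraction of the remaining pairs. After $m=\lceil(\ell+1)k/(\ell+2-s)\rceil$ steps, no pair remains. Exhaustive search finds these maps in time $2^{O(k)}$.

Encode $v\in\mathbb F_q^k$ by the symbols $\lambda(\varphi_j(v))$, where $j\in[m]$ and $\lambda$ runs over the $(q^s-1)/(q-1)$ nonzero linear forms on $\mathbb F_q^s$, taken up to scalars. For a space $V$ of messages, let $V^+\supseteq V$ consist of the messages whose encoding vanishes wherever the encodings of all of $V$ vanish.

We claim that $\dim V^+\le\ell$ if $\dim V\le s-1$. Enlarging $V$ enlarges $V^+$, so assume $\dim V=s-1$. Every form that vanishes on $\varphi_j(V)$ also vanishes on $\varphi_j(V^+)$. Hence $\varphi_j(V^+)=\varphi_j(V)$ for all $j$. If $\dim V^+>\ell$, then a space $W$ of dimension $\ell+1$ between $V$ and $V^+$ gives an unseparated pair, a contradiction.

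In particular, the kernel of the encoding has dimension at most $\ell$. Appending at most $\ell$ linear forms makes the encoding injective and does not enlarge any $V^+$. The image is the required code. $\square$

**Proof of Lemma 3.** Let $W'$ be the $\mathbb F_Q$-span of $W$. Then $\dim_{\mathbb F_Q}\psi_j(W')\le\ell_0$ for all $j$. Suppose that $\dim_{\mathbb F_Q}W'\ge d$. Choose nonzero $f_1,\dots,f_d\in W'$ of distinct degrees, and put
$$
\Delta(y)=\det\bigl(f_i(\gamma^{h}y)\bigr)_{1\le i\le d,\ 0\le h<d}.
$$
The coefficient of $y^{\sum_i\deg f_i}$ is a nonzero multiple of the Vandermonde determinant of the distinct elements $\gamma^{\deg f_i}$. So $\Delta\ne0$, and $\deg\Delta<dK$.

Let $y_0=\gamma^{ju+e}$, where $0\le j<n$ and $0\le e\le u-d$. At $y_0$, all entries of the matrix come from block $j$, so its rank is at most $\ell_0$. After invertible row operations with constant coefficients, $d-\ell_0$ rows are divisible by $y-y_0$. Hence $\Delta$ has at least
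$$
n(u-d+1)(d-\ell_0)>nud\,(1-1/a)^2=dK
$$
roots, counted with multiplicity. This contradiction shows that $\dim_{\mathbb F_Q}W'<d$.

The maps $\psi_j$ are jointly injective. Choosing them one at a time so as to reduce the common kernel, we find fewer than $d$ of them that are jointly injective on $W'$. They embed $W$ in a product of fewer than $d$ binary spaces, each of dimension at most $\ell_0$. $\square$

**Proof of Lemma 4.** Write $r=s-1$, $R_0=R_0(s)$ and $n_1=\lceil(1-R_0)N/(2^r-1)\rceil$. For a subspace $U$ of dimension $j\le r$, let $\mathcal E_U$ be the event that every nonzero linear form on $U$ occurs exactly $2^{r-j}n_1$ times among the restrictions $g_i|_U$. Its probability $P_j$ depends only on $j$, and $P_0=1$.

If $U\subseteq V$ and $\dim V=r$, then $\mathcal E_V$ implies $\mathcal E_U$. It also implies that at most $R_0N$ of the forms vanish on $V$. So it suffices to show that the number $\xi$ of $r$-dimensional subspaces $V$ satisfying $\mathcal E_V$ is positive with probability tending to one.

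Let $\eta\in\mathbb F_2^r$ be zero with probability $R_0$, and otherwise uniform on the nonzero vectors. Let $H_j$ be the entropy of its first $j$ coordinates. Stirling's formula gives
$$
P_j=2^{-N(j-H_j+o(1))}.
$$
The coordinates of $\eta$ are exchangeable, so the increments $H_j-H_{j-1}$ do not increase, and $H_j\ge jH_r/r$. By (7), $r-H_r=D(R_0\|2^{-r})=rR_0$. Hence $j-H_j\le jR_0$.

Let $V$ and $V'$ have dimension $r$, and let $U=V\cap V'$ have dimension $j$. Given the restrictions of the forms to $U$, their restrictions to $V$ and to $V'$ are independent. By symmetry under permutations of $[N]$, the conditional probability of $\mathcal E_V$ is $P_r/P_j$ on $\mathcal E_U$ and zero elsewhere. The same holds for $V'$, so
$$
\Pr(\mathcal E_V\cap\mathcal E_{V'})=P_r^2/P_j .
$$
A uniform $V'$ contains a given subspace of dimension $j$ with probability at most $2^{(r-k)j}$. So the fraction of pairs with $\dim(V\cap V')=j$ is $O(2^{-jk})$. Therefore
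$$
\frac{\mathsf E\,\xi^2}{(\mathsf E\,\xi)^2}\le1+\sum_{j=1}^r2^{-jN(R-R_0-o(1))}\longrightarrow1 ,
$$
and Chebyshev's inequality completes the proof. $\square$

**Proof of Lemma 5.** We use induction on $k$. If $k=0$, then $n=0$ and there is nothing to prove. Call a nonzero codeword *minimal* if its support contains the support of no other nonzero codeword. The minimal codewords span the code.

Suppose first that some minimal codeword $c$ has weight $v\ne2$. The restriction of the code to the zero set of $c$ has length $n-v$ and no identically zero position. By minimality its dimension is $k-1$. By induction, some codeword $z$ has at least $\frac25(n-v+k-1)$ ones outside the support of $c$.

The words $z$ and $z+c$ agree there, and one of them has at least $\lceil v/2\rceil$ ones on the support of $c$. Since $\lceil v/2\rceil\ge\frac25(v+1)$ for every positive integer $v\ne2$, this word has weight at least $\frac25(n+k)$.

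Otherwise the code is spanned by words of weight 2. Regard them as the edges of a graph on the $n$ positions. The graph has no isolated vertex, and the code is the direct sum of the even-weight codes on its connected components. A component with $p\ge2$ vertices contributes $2p-1$ to $n+k$ and $2\lfloor p/2\rfloor$ to the maximum weight. The inequality $2\lfloor p/2\rfloor\ge\frac25(2p-1)$ holds for all $p\ge2$, and summing it over the components proves the lemma. $\square$
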